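\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Optimal complexity of surely feasible near-stationary points in deterministically constrained stochastic nonconvex optimization, with a threshold at error bound exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
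\maketitle

\begin{abstract}
This paper concerns stochastic nonconvex optimization with smooth deterministic constraints that satisfy an error bound condition with exponent $\theta\geq1$. For every $\theta$, Lu, Mei and Xiao gave methods of dimension-free polynomial complexity whose output has a small constraint violation with certainty and a small KKT residual in expectation. Such an output, however, can be far from every approximately stationary point of the problem. We ask for the cost of getting within $\epsilon$ of an \emph{exactly feasible} point that is $\epsilon$-stationary relative to the feasible set itself. For $\theta<3/2$, we give a surely feasible method that uses $\cO(\epsilon^{-(4-2\theta)/(3-2\theta)})$ evaluations of the constraints and their Jacobian, and we prove a matching lower bound for all randomized methods. Its sample complexity is $\cO(\epsilon^{-3})$ under average smoothness and $\cO(\epsilon^{-4})$ otherwise. For $3/2\leq\theta<2$, exponentially many evaluations in the dimension are necessary and sufficient. For $\theta\geq2$, there is no finite worst-case bound even in the plane. The last two lower bounds hold for a known linear objective and a feasible set that is a line segment.
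\end{abstract}

\section{Introduction}\label{intro}
We study the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x):=\bbE[\tilde f(x,\xi)]\quad\mbox{s.t.}\quad c(x)=0.
\end{equation}
Here $X\subseteq\rr^n$ is a known closed convex set, $f$ is smooth and accessed through stochastic gradients, and the smooth mapping $c:\rr^n\to\rr^m$ and its Jacobian can be evaluated exactly. The feasible set is denoted by $S=\{x\in X:c(x)=0\}$.

Without constraints, an expected gradient norm of $\epsilon$ is reached with $\cO(\epsilon^{-4})$ samples \cite{GL}, or with $\cO(\epsilon^{-3})$ samples under average smoothness \cite{spider}, and these orders are optimal \cite{arjevani}. The same orders hold over a nonconvex set if one can project onto it \cite{XJY}. A projection onto $S$ is rarely available, so methods for \eqref{prob} work with penalties or linearizations of $c$; see \cite{AW,CGR,OT,SW} and the references there. For example, under a strong constraint qualification, \cite{SW} finds an $\epsilon$-KKT point with $\tO(\epsilon^{-3})$ samples and $\cO(\epsilon^{-2})$ constraint evaluations.

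Lu, Mei and Xiao \cite{LMX} allowed degenerate constraints by assuming only that
\begin{equation}\label{eb}
\dist\big(0,\nabla c(x)c(x)+\cN_X(x)\big)\geq\gamma\|c(x)\|^\theta\qquad\forall x\in X
\end{equation}
for some $\gamma>0$ and $\theta\geq1$. Motivated by hard constraints, they introduced the $\epsilon$-\emph{surely feasible stochastic stationary point} ($\epsilon$-SFSSP). This is a random $x\in X$ such that, for some random $\lambda$,
\begin{equation}\label{sfssp}
\|c(x)\|\leq\epsilon\ \mbox{ surely},\qquad \bbE\big[\dist(0,\nabla f(x)+\nabla c(x)\lambda+\cN_X(x))\big]\leq\epsilon.
\end{equation}
Their quadratic penalty methods find one in $\tO(\epsilon^{-\max\{\theta+2,2\theta\}})$ iterations under average smoothness, and in $\tO(\epsilon^{-\max\{4,2\theta\}})$ iterations without it. These bounds are polynomial and dimension-free for every $\theta$.

If the constraints are hard, one would like to round the output to a point of $S$ and know that the rounded point is nearly stationary. Condition \eqref{sfssp} does not ensure this. The weakness of approximate KKT conditions is known \cite{AMS}, and it persists under \eqref{eb}. Take
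\begin{equation}\label{example}
X=[-1,1]^2,\qquad f(u,v)=-u-3v,\qquad c(u,v)=(uv,v^2).
\end{equation}
Then $\nabla c\,c=(uv^2,u^2v+2v^3)$, and its second entry shows that \eqref{eb} holds with $\gamma=1$ and $\theta=3/2$. For small $s>0$, the point $(s,s)$ is stationary for $f+s^{-3}\|c\|^2/2$, so it is a $\sqrt2s^2$-SFSSP. These points tend to the origin. But $S=[-1,1]\times\{0\}$, and $f$ decreases along $S$ at unit rate all the way to $(1,0)$.

This leads to the following question: \emph{for which $\theta$, and at what cost, can one get close to an exactly feasible point that is approximately stationary on $S$?} To make it precise, let $\cN_S$ be the regular normal cone of $S$, and put
\begin{equation}\label{Gamma}
\Gamma_\delta(x)=\inf\big\{\dist(0,\nabla f(z)+\cN_S(z)):\ z\in S,\ \|z-x\|<\delta\big\}\qquad(\inf\emptyset=\infty).
\end{equation}
We call a random $x\in X$ an $\epsilon$-\emph{surely feasible near-stationary point} ($\epsilon$-SFNSP) if
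\begin{equation}\label{sfnsp}
\|c(x)\|\leq\epsilon\ \mbox{ and }\ \dist(x,S)<\epsilon\ \mbox{ surely},\qquad \bbE[\Gamma_\epsilon(x)]\leq\epsilon.
\end{equation}
The quantity $\Gamma_\delta$ involves no multiplier, and it depends on $c$ only through $S$.

Near-stationarity is a standard target in weakly convex optimization \cite{DD,DP}. Under constraints it has been attained for proximally smooth sets \cite{DDS} and under qualifications that bound the multipliers \cite{BDL,LX}. For general Lipschitz objectives it is intractable \cite{KS}. When $\theta=1$, the penalty $f+\rho\|c\|$ is exact for a bounded $\rho$, and the weakly convex theory applies. When $\theta>1$, multipliers need not exist, and we know of no earlier upper or lower bound for \eqref{sfnsp}.

We show that the number of evaluations of $(c,\nabla c)$ needed for \eqref{sfnsp} has three regimes.
\begin{center}
\renewcommand{\arraystretch}{1.5}
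\begin{tabular}{c|c|c}
exponent & upper bound & lower bound\\ \hline
$1\leq\theta<3/2$ & $\cO\big(\epsilon^{-\frac{4-2\theta}{3-2\theta}}\big)$ & $\Omega\big(\epsilon^{-\frac{4-2\theta}{3-2\theta}}\big)$\\
$3/2\leq\theta<2$ & $(2/\epsilon)^{\cO(n)}$ & $2^{n-3}(8\epsilon)^{-\frac{2\theta-3}{4-2\theta}(n-1)}$\\
$\theta\geq2$ & none & infinite for every $n\geq2$
\end{tabular}
\end{center}
In more detail, our contributions are the following.
\begin{itemize}
\item For $\theta<3/2$, we give a method whose output is both an $\epsilon$-SFNSP and an $\epsilon$-SFSSP. It attains the first upper bound in the table with $\cO(\epsilon^{-3})$ samples under average smoothness and $\cO(\epsilon^{-4})$ samples otherwise.
\item We prove that its number of constraint evaluations is optimal up to a constant factor, for each $\theta<3/2$. The lower bound holds for all randomized methods, even with a known linear objective and a feasible starting point. This is the main technical result.
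\item We prove that dimension-free guarantees end exactly at $\theta=3/2$, and that finite guarantees end exactly at $\theta=2$.
\end{itemize}

Subsection \ref{sec:notation} fixes the notation and assumptions. Section \ref{sec:upper} presents the method and the upper bounds, and Section \ref{sec:lower} presents the lower bounds. All proofs are in Section \ref{sec:proof}, and Section \ref{sec:conclude} lists what remains open.

\subsection{Notation, terminology, and assumption}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\cB(x,t)$ for the closed ball with center $x$ and radius $t$, $\Pi_\Omega$ for the projection onto a closed convex set $\Omega$, and $\mathbf e_i$ for the $i$th coordinate vector. Also, $s_+=\max\{s,0\}$, and $\nabla c$ is the transposed Jacobian. A mapping is $M$-smooth if its derivative is $M$-Lipschitz.

For a closed set $\Omega$ and $z\in\Omega$, the regular normal cone $\cN_\Omega(z)$ consists of all $v$ with $\langle v,z'-z\rangle\leq o(\|z'-z\|)$ as $z'\to z$ in $\Omega$. The inclusion $0\in\nabla f(z)+\cN_S(z)$, known as B-stationarity, holds at every local minimizer of \eqref{prob}. The function $\Gamma_\delta$ is nonincreasing in $\delta$, and it is Borel because $\{\Gamma_\delta<s\}$ is a union of open balls. The KKT residual is
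\[
\cK(x)=\inf_{\lambda\in\rr^m}\dist\big(0,\nabla f(x)+\nabla c(x)\lambda+\cN_X(x)\big).
\]
A \emph{constraint evaluation} returns $(c(x),\nabla c(x))$ at a point $x\in X$. The starting point is $x_0\in X$.

\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item $S\neq\emptyset$ and $f(x_0)-\inf_Xf\leq\Delta$.
\item $f$ is differentiable and $L_f$-Lipschitz near $X$, and $L_{\nabla f}$-smooth on $X$.
\item $\bbE[\nabla\tilde f(x,\xi)]=\nabla f(x)$ and $\bbE[\|\nabla\tilde f(x,\xi)-\nabla f(x)\|^2]\leq\sigma^2$ for all $x\in X$.
\item $c$ is $L_c$-Lipschitz and $L_{\nabla c}$-smooth near $X$, $\|c\|\leq C_c$ on $X$, and \eqref{eb} holds.
\end{enumerate}
\end{assumption}

We call $\theta,\gamma,\Delta,L_f,L_{\nabla f},\sigma,L_c,L_{\nabla c},C_c$ the \emph{problem constants}, together with $\bar L_{\nabla f}$ when Assumption \ref{a2} below is in force. They are taken to be positive. Constants hidden in $\cO(\cdot)$ depend only on them, and not on $n$ or $m$. The notation $\tO(\cdot)$ also hides logarithms. For $\theta<2$ we set
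\begin{equation}\label{consts}
L=L_c^2+C_cL_{\nabla c},\qquad\kappa=\frac1{(2-\theta)\gamma},\qquad\alpha=3-2\theta.
\end{equation}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item Assumption \ref{a1} describes the same problems as Assumptions 1 and 3 of \cite{LMX}. There $f+\|c\|^2/2$ is assumed bounded below on $X$, which is equivalent to $\inf_Xf>-\infty$ because $c$ is bounded.
\item Multipliers can fail to exist for $\theta$ arbitrarily close to $1$. Let $p>1$, $X=\{(u,v):|u|^p\leq v\leq1\}$, $f=u$ and $c=v$. Then \eqref{eb} holds with $\theta=2-1/p$, but the only feasible point is the origin, and $\cK(0)=1$.
\end{enumerate}
\end{rem}

\section{A stochastic method with relaxed linearized constraints for problem \eqref{prob}}\label{sec:upper}
Let $\theta<3/2$, so that $\alpha\in(0,1]$. For $x\in X$ and $t>0$, define the compact convex set
\begin{equation}\label{tube}
\cT(x,t)=\big\{y\in X:\ \|y-x\|\leq t,\ \ \|c(x)+\nabla c(x)^T(y-x)\|\leq L_{\nabla c}t^2/2\big\}.
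\end{equation}
It contains $S\cap\cB(x,t)$, and each of its points is within $\cO(t^{1+\alpha})$ of $S$ (see Lemma \ref{l-tube}). Thus it models $S$ at scale $t$ with relative error $\cO(t^\alpha)$. The method minimizes an estimate of the linearized objective over this set, with $t$ of order $\epsilon^{1/\alpha}$. Constraints of the form \eqref{tube} go back to Celis, Dennis and Tapia \cite{CDT}, and a feasibility phase followed by short steps is used in \cite{CGT}. The gradient estimator is a minibatch form of the recursive momentum of \cite{storm}, updated only once every $q$ iterations. Put
\begin{equation}\label{tbar}
\kappa_1=\kappa L_{\nabla c}^{2-\theta},\qquad\bar t=\min\{1,(2\kappa_1)^{-1/\alpha}\}.
\end{equation}

\begin{algorithm}[H]
\caption{A stochastic method with relaxed linearized constraints}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in X$, $t\in(0,\bar t\,]$, $\beta\in(0,1]$, and positive integers $q,b_0,b$ and $K\geq2$.
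\STATE Set $x=x_0$. While $\|c(x)\|>L_{\nabla c}\bar t^{\,2}$, replace $x$ by $\Pi_X(x-L^{-1}\nabla c(x)c(x))$.
\STATE Set $s=\bar t$. While $s>t$, replace $s$ by $\max\{s/2,t\}$ and then $x$ by $\Pi_{\cT(x,s)}(x)$.
\STATE Set $x_1=x$, and let $g_1$ be the average of $b_0$ independent stochastic gradients at $x_1$.
\FOR{$k=1,\dots,K$}
\STATE Let $x_{k+1}$ be the least-norm minimizer of $\langle g_k,\cdot\rangle$ over $\cT(x_k,t)$.
\STATE If $q$ does not divide $k$, set $g_{k+1}=g_k$. Otherwise draw new samples $\xi_1,\dots,\xi_b$ and set
\[
g_{k+1}=(1-\beta)g_k+\frac1b\sum_{i=1}^b\Big(\nabla\tilde f(x_{k+1},\xi_i)-(1-\beta)\nabla\tilde f(x_{k+1-q},\xi_i)\Big).
\]
\ENDFOR
\STATE Return $x_\iota$, where $\iota$ is drawn uniformly from $\{2,\dots,K\}$, independently of the run.
\end{algorithmic}
\end{algorithm}

The following average smoothness condition is needed only for the better sample complexity.

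\begin{assumption}\label{a2}
$\bbE[\|\nabla\tilde f(x,\xi)-\nabla\tilde f(y,\xi)\|^2]\leq\bar L_{\nabla f}^2\|x-y\|^2$ for all $x,y\in X$.
\end{assumption}

The results of this section are proved in Subsection \ref{sec:proof-upper}.

\begin{thm}\label{thm:upper}
Suppose that Assumption \ref{a1} holds with $\theta\in[1,3/2)$. Given $\eta\in(0,1]$, run Algorithm \ref{alg} with
\begin{equation}\label{para}
t=\bar t\,\eta^{1/\alpha},\qquad q=\lfloor\eta/t\rfloor,\qquad K=\lceil1/(\eta t)\rceil+1,\qquad b_0=\lceil\eta^{-2}\rceil.
\end{equation}
Take $(\beta,b)=(\eta,\lceil\eta^{-1}\rceil)$ if Assumption \ref{a2} is in force, and $(\beta,b)=(1,b_0)$ otherwise. Then the algorithm is well defined, and for every realization of the samples,
\begin{equation}\label{sure}
\|c(x_k)\|\leq L_{\nabla c}t^2,\qquad\dist(x_k,S)\leq\kappa_1t^{1+\alpha}\leq t/2\qquad(1\leq k\leq K+1).
\end{equation}
Moreover, $\bbE[\Gamma_t(x_\iota)]\leq C\eta$ and $\bbE[\cK(x_\iota)]\leq C\eta$, where $C$ depends only on the problem constants.
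\end{thm}

\begin{coro}\label{coro:upper}
Suppose that Assumption \ref{a1} holds with $\theta\in[1,3/2)$, and let $\epsilon\in(0,1]$. With $\eta$ a suitable constant multiple of $\epsilon$, Algorithm \ref{alg} returns a point that is both an $\epsilon$-SFNSP and an $\epsilon$-SFSSP. It uses
\[
\cO\big(\epsilon^{-(4-2\theta)/(3-2\theta)}\big)
\]
constraint evaluations and $\cO(\epsilon^{-4})$ samples. Under Assumption \ref{a2}, it uses $\cO(\epsilon^{-3})$ samples.
\end{coro}

\begin{rem}
The sample complexities have the optimal orders of the unconstrained problem. Under Assumption \ref{a2}, the bound of \cite{LMX} for \eqref{sfssp} alone is $\tO(\epsilon^{-(\theta+2)})$. On the other hand, step 5 is a convex program. It needs no further oracle call, but it costs more arithmetic than the single projection in \cite{LMX}. The algorithm also uses the problem constants.
\end{rem}

For $\theta\geq3/2$, the relative error of the model \eqref{tube} need not vanish as $t\to0$. An exhaustive local search can replace it as long as $\theta<2$.

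\begin{thm}\label{thm:net}
Suppose that Assumption \ref{a1} holds with $\theta\in[3/2,2)$, and let $\epsilon\in(0,1]$. Then an $\epsilon$-SFNSP can be found with $(2/\epsilon)^{\cO(n)}$ constraint evaluations and the sample complexities of Corollary \ref{coro:upper}.
\end{thm}

For comparison, we also record what our estimates give for quadratic penalty methods.

\begin{prop}\label{prop:penalty}
Suppose that Assumption \ref{a1} holds with $\theta\in[1,3/2)$. Let $\rho>0$ and $0<r\leq\min\{1,(2\kappa)^{-2/\alpha}\}$. Every $x\in X$ with $\|c(x)\|\leq r$ satisfies
\[
\Gamma_{\sqrt r}(x)=\cO\big(e+r^{\alpha/2}\big),\quad\mbox{where}\quad e=\dist\big(0,\nabla f(x)+\rho\nabla c(x)c(x)+\cN_X(x)\big).
\]
\end{prop}

\begin{rem}
For $\theta\leq2$, \cite[Theorem 2(ii)]{LMX} states that after $k$ iterations, the output of their truncated Polyak momentum method satisfies $\|c(x)\|^2=\cO(k^{-1/\theta})$ surely and $\bbE[e^2]=\tO(k^{-1/2})$. By Proposition \ref{prop:penalty}, for $\theta<3/2$ that method finds an $\epsilon$-SFNSP with $\tO(\epsilon^{-4\theta/(3-2\theta)})$ samples and constraint evaluations. At $\theta=5/4$ this is $\tO(\epsilon^{-10})$, whereas Algorithm \ref{alg} needs $\cO(\epsilon^{-3})$ constraint evaluations. Example \eqref{example} shows that at $\theta=3/2$, $\Gamma_{\sqrt r}(x)$ need not tend to zero with $e$ and $r$.
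\end{rem}

\section{Lower complexity bounds for problem \eqref{prob}}\label{sec:lower}
In this section a \emph{method} is any randomized procedure that is given $X$, $x_0$, the problem constants and the whole function $f$. It makes constraint evaluations at adaptively chosen points of $X$ and returns a point $\hat x\in X$. Its internal computation is unrestricted. The objectives below are linear and noiseless, so Assumption \ref{a2} holds trivially. The proofs are in Subsection \ref{sec:proof-lower}.

\begin{thm}\label{thm:lower}
Let $\theta\in[1,3/2)$. There are $a_\theta,\epsilon_\theta>0$ and problem constants, all depending only on $\theta$, with the following property. For each $\epsilon\in(0,\epsilon_\theta]$ there are a polytope $X$, a point $x_0\in X$ and a linear $f$ such that, for every method making at most
\[
a_\theta\,\epsilon^{-(4-2\theta)/(3-2\theta)}
\]
constraint evaluations, some $C^\infty$ mapping $c$ satisfies Assumption \ref{a1}, $c(x_0)=0$, and $\bbP(\Gamma_1(\hat x)\geq4\epsilon)\geq1/2$. In particular, $\hat x$ is not an $\epsilon$-SFNSP.
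\end{thm}

The proof uses a zero-chain in the sense of \cite{CDHS}, that is, a function that reveals its coordinates one at a time. A two-level chain appears in \cite{Kor}. Our chain must have curvature far above $L_{\nabla c}$, and yet be encoded in constraints that satisfy \eqref{eb} everywhere. We build it as a smooth binary counter and give each digit its own constraint. A low digit has large curvature but a small range. Its constraint can therefore be scaled down without violating \eqref{eb}.

\begin{thm}\label{thm:needle}
Let $\theta\geq3/2$, $n\geq2$ and $\epsilon\in(0,1/8]$. Let $X=\cB(0,8\epsilon)\subset\rr^n$, $x_0=0$ and $f(x)=-\langle\mathbf e_1,x\rangle$. Consider a method making at most $Q$ constraint evaluations, where either
\begin{enumerate}[label=(\roman*)]
\item $\theta<2$ and $Q\leq2^{n-3}(8\epsilon)^{-(n-1)(2\theta-3)/(4-2\theta)}$, or
\item $\theta\geq2$ and $Q$ is any finite number.
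\end{enumerate}
Then some $c:\rr^n\to\rr$ satisfies Assumption \ref{a1} with $(\gamma,C_c,L_c,L_{\nabla c})=(1/3,1,8,4)$, the set $S$ is a segment with endpoint $x_0$, and $\bbP(\Gamma_\epsilon(\hat x)\geq1/2)\geq1/2$. In particular, $\hat x$ is not an $\epsilon$-SFNSP.
\end{thm}

Hiding a descent direction in a narrow cone is an idea that Kornowski and Shamir \cite{KS} used for nonsmooth objectives. The point of Theorem \ref{thm:needle} is that, from $\theta=3/2$ on, the cone can be hidden in a constraint that has a Lipschitz gradient and satisfies \eqref{eb}.

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item In Theorem \ref{thm:lower}, $X$ is the product of a simplex and a box. Its dimension and diameter are polynomial in $1/\epsilon$, and $m=\cO(\log(1/\epsilon))$. None of these quantities enters Corollary \ref{coro:upper}.
\item In both theorems $S$ is the image of a convex set under a smooth diffeomorphism of $\rr^n$. Its regular, limiting and Clarke normal cones then coincide \cite[Chapter 6]{RW}, so the lower bounds do not depend on the choice of cone in \eqref{Gamma}.
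\item For $(1+\sqrt{17})/4<\theta<3/2$ one has $(4-2\theta)/(3-2\theta)>\theta+2$. In view of \cite{LMX} and Theorem \ref{thm:needle}, an $\epsilon$-SFNSP is thus strictly harder to find than an $\epsilon$-SFSSP for every $\theta>(1+\sqrt{17})/4\approx1.28$.
\end{enumerate}
\end{rem}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the main results in Section \ref{sec:upper}}\label{sec:proof-upper}
Assumption \ref{a1} is in force throughout this subsection. The first lemma collects two standard consequences of a \L ojasiewicz-type inequality (see \cite{ABS,AC}). We include the proofs to track the constants.

\begin{lemma}\label{l-eb}
Let $\theta<2$.
\begin{enumerate}[label=(\roman*)]
\item $\dist(x,S)\leq\kappa\|c(x)\|^{2-\theta}$ for all $x\in X$.
\item For $r>0$, the iteration in step 1 of Algorithm \ref{alg} reaches $\|c(x)\|\leq r$ within $1+4LC_c^2\gamma^{-2}r^{-2\theta}$ steps. These steps have total length at most $2L_cC_c/L+4\kappa C_c^{2-\theta}$.
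\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\phi=\|c\|^{2-\theta}$, and suppose that $\kappa\phi(x)<R<\dist(x,S)$. By Ekeland's variational principle \cite{Ek}, some $y\in X\cap\cB(x,R)$ minimizes $\phi+R^{-1}\phi(x)\|\cdot-y\|$ over $X$. Since $y\notin S$, $\phi$ is differentiable at $y$, and so $\dist(0,\nabla\phi(y)+\cN_X(y))\leq\phi(x)/R<1/\kappa$. But $\nabla\phi(y)=(2-\theta)\|c(y)\|^{-\theta}\nabla c(y)c(y)$, so this distance is at least $1/\kappa$ by \eqref{eb}. This is a contradiction.

(ii) Let $y_0=x_0,y_1,\dots$ be the iterates, $r_i=\|c(y_i)\|$ and $s_i=\|y_{i+1}-y_i\|$. The function $\|c\|^2/2$ is $L$-smooth on $X$. Hence the descent lemma, the optimality condition of the projection and \eqref{eb} give
\[
Ls_i^2\leq r_i^2-r_{i+1}^2,\qquad\gamma r_{i+1}^\theta\leq2Ls_i.
\]
Each step with $r_{i+1}>r$ thus lowers $r_i^2$ by at least $\gamma^2r^{2\theta}/(4L)$, which bounds the number of steps. For $i\geq1$ with $r_i>0$, the concavity of $u\mapsto u^{1-\theta/2}$ yields
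\[
r_i^{2-\theta}-r_{i+1}^{2-\theta}\geq(1-\theta/2)r_i^{-\theta}Ls_i^2\geq\frac{s_i^2}{4\kappa s_{i-1}}\geq\frac{2s_i-s_{i-1}}{4\kappa}.
\]
Summing over $i$ and using $s_0\leq L_cC_c/L$ gives the length bound.
\end{proof}

The next lemma is where $\theta<3/2$ enters.

\begin{lemma}\label{l-tube}
Let $\theta<3/2$, $x\in X$ and $0<s\leq\bar t$. Then
\[
S\cap\cB(x,s)\ \subseteq\ \cT(x,s)\ \subseteq\ \{y\in X:\|c(y)\|\leq L_{\nabla c}s^2\},
\]
and every $y$ in the last set satisfies $\dist(y,S)\leq\kappa_1s^{1+\alpha}\leq s/2$.
\end{lemma}

\begin{proof}
Both inclusions follow from
\begin{equation}\label{taylor}
\|c(y)-c(x)-\nabla c(x)^T(y-x)\|\leq L_{\nabla c}\|y-x\|^2/2\qquad\forall x,y\in X.
\end{equation}
The distance bound follows from Lemma \ref{l-eb}(i), the identity $2(2-\theta)=1+\alpha$, and \eqref{tbar}.
\end{proof}

We now convert approximate local minimality into near-stationarity.

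\begin{lemma}\label{l-gap}
Let $x\in X$, $t>0$, $\dist(x,S)\leq d\leq t/2$ and $G\in\rr$. Suppose that $f(z)\geq f(x)-G$ for all $z\in S\cap\cB(x,t)$. Then $E:=G+L_fd\geq0$ and $\Gamma_t(x)\leq4E/t$.
\end{lemma}

\begin{proof}
Let $\bar x$ be a point of $S$ nearest to $x$. Then $f(\bar x)-f(z)\leq E$ for all $z\in S\cap\cB(x,t)$, and $z=\bar x$ gives $E\geq0$. Take $\mu>2E/t^2$, and let $z$ minimize $f+\mu\|\cdot-x\|^2$ over the compact set $S\cap\cB(x,t)$. Comparison with $\bar x$ gives $\mu\|z-x\|^2\leq E+\mu t^2/4<\mu t^2$. So $\|z-x\|<t$, and $z$ is a local minimizer of this function on $S$. Therefore $-\nabla f(z)-2\mu(z-x)\in\cN_S(z)$, and $\Gamma_t(x)\leq2\mu t$. Let $\mu\downarrow2E/t^2$.
\end{proof}

The following bound on the gradient error uses only that the steps are short.

\begin{lemma}\label{l-var}
Let $b_0,\beta,b$ be as in Theorem \ref{thm:upper}. Suppose that $\|x_{k+1}-x_k\|\leq t$ for all $k$ and that $qt\leq\eta$. Then $e_k:=\|g_k-\nabla f(x_k)\|$ satisfies $\bbE[e_k]=\cO(\eta)$, uniformly in $k$.
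\end{lemma}

\begin{proof}
Let $y_j=x_{jq+1}$, $\varepsilon_j=g_{jq+1}-\nabla f(y_j)$ and $V_j=\bbE\|\varepsilon_j\|^2$. For $jq<k\leq(j+1)q$ we have $g_k=g_{jq+1}$ and $\|x_k-y_j\|\leq\eta$, so $e_k\leq\|\varepsilon_j\|+L_{\nabla f}\eta$. It remains to show that $V_j=\cO(\eta^2)$.

We have $V_0\leq\sigma^2\eta^2$, and the same bound holds for all $j$ if $(\beta,b)=(1,b_0)$. In the other case, conditionally on the earlier samples, $\varepsilon_j-(1-\eta)\varepsilon_{j-1}$ is the average of $b$ independent centered copies of
\[
\eta\nabla\tilde f(y_j,\xi)+(1-\eta)\big(\nabla\tilde f(y_j,\xi)-\nabla\tilde f(y_{j-1},\xi)\big).
\]
Since $\|y_j-y_{j-1}\|\leq\eta$, each copy has variance at most $2(\sigma^2+\bar L_{\nabla f}^2)\eta^2$. Thus $V_j\leq(1-\eta)V_{j-1}+2(\sigma^2+\bar L_{\nabla f}^2)\eta^3$, and $V_j\leq2(\sigma^2+\bar L_{\nabla f}^2)\eta^2$ by induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
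Step 1 terminates by Lemma \ref{l-eb}(ii). Step 2 preserves the inequality $\|c(x)\|\leq L_{\nabla c}s^2$. Indeed, by Lemma \ref{l-tube} this inequality gives $\dist(x,S)\leq s/2$, so the next set $\cT$ is nonempty, and its points satisfy the inequality with the new $s$. The same argument applies to step 5 and proves \eqref{sure}. The moves in step 2 have total length at most $2\bar t$. Together with Lemma \ref{l-eb}(ii), this gives $\Delta_1:=f(x_1)-\inf_Xf=\cO(1)$.

Put $\chi_k=\langle g_k,x_k-x_{k+1}\rangle$ and $\delta_k=te_k+L_{\nabla f}t^2/2$. For $y\in X\cap\cB(x_k,t)$ we have $|f(y)-f(x_k)-\langle g_k,y-x_k\rangle|\leq\delta_k$. By the choice of $x_{k+1}$,
\begin{equation}\label{two}
f(x_{k+1})\leq f(x_k)-\chi_k+\delta_k,\qquad f(y)\geq f(x_k)-\chi_k-\delta_k\quad\forall y\in\cT(x_k,t).
\end{equation}
Let $d=\kappa_1t^{1+\alpha}$ and $E_k=\chi_k+\delta_k+L_fd$. The second inequality in \eqref{two} and Lemmas \ref{l-tube} and \ref{l-gap} give
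\begin{equation}\label{Gam-k}
E_k\geq0,\qquad\Gamma_t(x_k)\leq4E_k/t.
\end{equation}

We next bound $\cK(x_{k+1})$. Write $\ell_k(y)=c(x_k)+\nabla c(x_k)^T(y-x_k)$, and let $\bar x$ be a point of $S$ nearest to $x_k$. Then $\|\bar x-x_k\|\leq d\leq t/2$, and $\|\ell_k(\bar x)\|\leq L_{\nabla c}t^2/8$ by \eqref{taylor}. So $\bar x$ is a Slater point for step 5. Hence there are $\mu_1,\mu_2\geq0$ such that $x_{k+1}$ minimizes
\[
\langle g_k,y\rangle+\mu_1(\|y-x_k\|-t)+\mu_2(\|\ell_k(y)\|-L_{\nabla c}t^2/2)
\]
over $y\in X$, with minimum value $\langle g_k,x_{k+1}\rangle$. Evaluating at $\bar x$ gives
\[
\tfrac12\mu_1t+\tfrac38\mu_2L_{\nabla c}t^2\leq\langle g_k,\bar x-x_{k+1}\rangle\leq\chi_k+(L_f+e_k)d\leq E_k.
\]
The optimality condition at $x_{k+1}$ provides $\lambda$ with $\|\lambda\|\leq\mu_2$ and $\dist(0,g_k+\nabla c(x_k)\lambda+\cN_X(x_{k+1}))\leq\mu_1$. Consequently,
\begin{equation}\label{K-k}
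\cK(x_{k+1})\leq\mu_1+\mu_2L_{\nabla c}t+e_k+L_{\nabla f}t\leq3E_k/t+e_k+L_{\nabla f}t.
\end{equation}

Finally, the first inequality in \eqref{two} gives $\sum_{k=1}^KE_k\leq\Delta_1+\sum_{k=1}^K(2\delta_k+L_fd)$. By \eqref{para}, we have $(K-1)t\geq1/\eta$, $K\leq2(K-1)$, $t\leq\eta$ and $d/t\leq\kappa_1\eta$. Lemma \ref{l-var} then yields
\begin{equation}\label{avg}
\frac1{K-1}\sum_{k=1}^K\frac{\bbE[E_k]}t\leq\Delta_1\eta+2\Big(2\max_k\bbE[e_k]+L_{\nabla f}t+\frac{L_fd}t\Big)=\cO(\eta).
\end{equation}
Since $E_k\geq0$, averaging \eqref{Gam-k} over $2\leq k\leq K$ and \eqref{K-k} over $1\leq k\leq K-1$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{coro:upper}}]
Take $\eta=\epsilon/\max\{1,2C,L_{\nabla c}\}$. Then $t\leq\epsilon$ and $L_{\nabla c}t^2\leq\epsilon$, so \eqref{sfnsp} holds. Also $\bbE[\cK(x_\iota)]\leq\epsilon/2$. The infimum defining $\cK$ can be restricted to rational $\lambda$, so a measurable $\lambda$ satisfying \eqref{sfssp} exists.

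Steps 1 and 2 use $\cO(\log(2/\eta))$ constraint evaluations. The main loop uses $K=\cO(\eta^{-1-1/\alpha})$ of them, and $1+1/\alpha=(4-2\theta)/(3-2\theta)$. Since $q\geq\eta/(2t)$ and $Kt\leq3/\eta$, the estimator is updated at most $6\eta^{-2}$ times. The number of samples is thus at most $b_0+6b\eta^{-2}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:net}}]
For $\eta\in(0,1]$, set $t=\eta$, $d=\eta^2/2$, $r=(d/\kappa)^{1/(2-\theta)}$ and $\zeta=\min\{d,r/L_c\}$. Define $q,K,b_0,\beta,b$ from $\eta$ and $t$ as in Theorem \ref{thm:upper}. Let $Z$ be a $\zeta$-net of $\cB(0,t)$ with at most $(1+2t/\zeta)^n$ points. Run step 1 until $\|c(x)\|\leq r$, and omit step 2. In step 5, break ties lexicographically and replace $\cT(x_k,t)$ by
\[
\cT'(x_k)=\big\{y\in\Pi_{X\cap\cB(x_k,t)}(x_k+Z):\ \|c(y)\|\leq r\big\}.
\]
Projections are nonexpansive and $L_c\zeta\leq r$. So every point of $S\cap\cB(x_k,t)$ is within $\zeta\leq d$ of $\cT'(x_k)$. By Lemma \ref{l-eb}(i) and induction, $\|c(x_k)\|\leq r$, $\dist(x_k,S)\leq d\leq t/2$ and $\cT'(x_k)\neq\emptyset$ for all $k$.

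Now \eqref{two} holds with $\cT'(x_k)$, and so \eqref{Gam-k} holds with $E_k=\chi_k+\delta_k+2L_fd$. Lemma \ref{l-eb}(ii) again gives $\Delta_1=\cO(1)$. As in \eqref{avg}, we obtain $\bbE[\Gamma_t(x_\iota)]=\cO(\eta)$. Since $r=\cO(\eta)$, \eqref{sfnsp} holds when $\eta$ is a small constant multiple of $\epsilon$. The number of constraint evaluations is $\cO(1+r^{-2\theta})+K|Z|=(2/\epsilon)^{\cO(n)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:penalty}}]
If $c(x)=0$, the claim follows from $\cN_X(x)\subseteq\cN_S(x)$. Otherwise we may assume $r=\|c(x)\|$, by monotonicity in $r$. Condition \eqref{eb} gives $\rho\gamma r^\theta\leq L_f+e$. Let $t=\sqrt r$ and $z\in S\cap\cB(x,t)$. By the convexity of $X$ and \eqref{taylor},
\[
\langle\nabla f(x),z-x\rangle\geq-et-\rho\langle c(x),\nabla c(x)^T(z-x)\rangle\geq-et+\rho r^2-\rho rL_{\nabla c}t^2/2.
\]
So Lemma \ref{l-gap} applies with $G=et+(L_{\nabla f}+\rho rL_{\nabla c})t^2/2$ and $d=\kappa r^{2-\theta}=\kappa r^{\alpha/2}t\leq t/2$. The claim follows because $t\leq r^{\alpha/2}\leq1$ and $\rho rt\leq(L_f+e)r^{\alpha/2}/\gamma$.
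\end{proof}

\subsection{Proof of the main results in Section \ref{sec:lower}}\label{sec:proof-lower}
We first construct the counter (Lemmas \ref{l-counter} and \ref{l-digits}) and then turn it into an instance of \eqref{prob} (Lemmas \ref{l-valid} and \ref{l-slope}). Until the proof of Theorem \ref{thm:needle}, fix $\theta\in[1,3/2)$ and put
\[
p=1/(2-\theta)\in[1,2),\qquad\ell=2^{(p+2)/4},\qquad\mbox{so that}\quad1<2^{p/2}<\ell<2.
\]
Fix nondecreasing $C^\infty$ functions $\Psi,\Phi:\rr\to\rr$ such that
\begin{gather*}
\Psi=0\mbox{ on }(-\infty,1],\qquad\Psi=1\mbox{ on }[2,\infty),\\
\Phi=0\mbox{ on }(-\infty,\tfrac12],\qquad\Phi'\geq1\mbox{ on }[1,2],\qquad\Phi=2\mbox{ on }[3,\infty).
\end{gather*}
For $h\geq1$, let $\Psi_h(s)=\Psi(s/\ell^h)$ and $\Phi_h(s)=\ell^h\Phi(s/\ell^h)$. Let $W_0=4$ and $W_h=2W_{h-1}+4\ell^h$. Then $W_h\leq W2^h$, where $W=8/(2-\ell)$.

We define $R_h:\rr^{2^h}\to\rr$ recursively, starting from $R_0(s)=2\Phi(1+s/2)$. For $h\geq1$, split $u\in\rr^{2^h}$ into two halves, $u=(u^-,u^+)$. Let $s^-$ and $s^+$ be the last coordinates of $u^-$ and $u^+$, and set
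\begin{equation}\label{R}
R_h(u)=\Phi_h(s^-)+\Phi_h(s^+)+\big(1-\Psi_h(s^-)\big)R_{h-1}(u^-)+\Psi_h(s^-)\big(W_{h-1}+R_{h-1}(u^+)\big).
\end{equation}
Thus $s^-$ acts as a carry: as it grows, the value of the first half is replaced by $W_{h-1}$ and the second half is switched on. We have $R_h=\sum_{j=0}^hR_{h,j}$, where the \emph{digits} are $R_{0,0}=R_0$ and
\begin{align}
R_{h,h}(u)&=\Phi_h(s^-)+\Phi_h(s^+)+W_{h-1}\Psi_h(s^-),\label{top}\\
R_{h,j}(u)&=\big(1-\Psi_h(s^-)\big)R_{h-1,j}(u^-)+\Psi_h(s^-)R_{h-1,j}(u^+)\qquad(j<h).\label{low}
\end{align}

The first lemma shows that $R_h$ has a large partial derivative until its last coordinate is large.

\begin{lemma}\label{l-counter}
For every $h\geq0$ and $u\in\rr^{2^h}$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $0\leq R_h(u)\leq W_h$ and $\nabla R_h(u)\geq0$. If $u_i\geq4\ell^h$, then $\partial_iR_h(u)=0$.
\item If $u\geq0$ and $u_{2^h}\leq2\ell^h$, then $\partial_iR_h(u)\geq1$ for some $i$.
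\end{enumerate}
\end{lemma}

\begin{proof}
For $h=0$, both claims follow from $0\leq\Phi\leq2$ and $R_0'(s)=\Phi'(1+s/2)$. Let $h\geq1$, and assume them for $h-1$. The range of $R_h$ follows from \eqref{R}. With $\mathbf e^\pm$ the coordinate vectors of $s^\pm$,
\begin{align*}
\nabla R_h(u)={}&\Big(\big(1-\Psi_h(s^-)\big)\nabla R_{h-1}(u^-),\ \Psi_h(s^-)\nabla R_{h-1}(u^+)\Big)+\Phi_h'(s^-)\mathbf e^-+\Phi_h'(s^+)\mathbf e^+\\
&+\Psi_h'(s^-)\big(W_{h-1}+R_{h-1}(u^+)-R_{h-1}(u^-)\big)\mathbf e^-.
\end{align*}
All four terms are nonnegative vectors, and their $i$th entries vanish if $u_i\geq4\ell^h$. This proves (i).

For (ii), if $s^-$ or $s^+$ lies in $[\ell^h,2\ell^h]$, then the second or third term has an entry at least $1$. Otherwise $s^+<\ell^h\leq2\ell^{h-1}$, and there are two cases. If $s^-<\ell^h$, then $\Psi_h(s^-)=0$, and we apply the induction hypothesis to $u^-$. If $s^->2\ell^h$, then $\Psi_h(s^-)=1$, and we apply it to $u^+$.
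\end{proof}

The second lemma shows that every digit is a zero-chain, with bounds that do not depend on $h$.

\begin{lemma}\label{l-digits}
Let $0\leq j\leq h$.
\begin{enumerate}[label=(\roman*)]
\item For $1\leq k\leq2^h$, on the open set $U_{h,k}=\{u:u_i<1/2\ \mbox{for all }i\geq k\}$ the function $R_{h,j}$ depends only on $u_1,\dots,u_k$.
\item There is a constant $A$ depending only on $\theta$ such that, on all of $\rr^{2^h}$,
\[
0\leq R_{h,j}\leq W2^j,\qquad\|\nabla R_{h,j}\|\leq A2^j\ell^{-j},\qquad\|\nabla^2R_{h,j}\|\leq A2^j\ell^{-2j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $h$; the case $h=0$ is trivial. On $U_{h,k}$ we have $\Phi_h(s^+)=0$. If $k\leq2^{h-1}$, then also $\Phi_h(s^-)=\Psi_h(s^-)=0$. In this case $R_{h,h}=0$, and $R_{h,j}(u)=R_{h-1,j}(u^-)$ for $j<h$, with $u^-\in U_{h-1,k}$. If $k>2^{h-1}$, then $u^+$ enters only through $R_{h-1,j}(u^+)$, and $u^+\in U_{h-1,k-2^{h-1}}$. In both cases the induction hypothesis gives the claim.

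(ii) Fix $j$. We have $0\leq R_{j,j}\leq W_j$, and the convex combination \eqref{low} preserves this range. Let $G_h=\sup\|\nabla R_{h,j}\|$ and $H_h=\sup\|\nabla^2R_{h,j}\|$. From \eqref{top} (or the formula for $R_0$) and $\ell<2$, we get $G_j=\cO(2^j\ell^{-j})$ and $H_j=\cO(2^j\ell^{-2j})$, with constants depending only on $\theta$. Let $A_0$ bound $|\Psi'|$ and $|\Psi''|$. For $h>j$, differentiating \eqref{low} gives
\[
G_h\leq G_{h-1}+A_0W2^j\ell^{-h},\qquad H_h\leq H_{h-1}+4A_0G_{h-1}\ell^{-h}+A_0W2^j\ell^{-2h}.
\]
Since $\ell>1$, summing the first inequality gives $G_h=\cO(2^j\ell^{-j})$ uniformly in $h$. Summing the second then gives $H_h=\cO(2^j\ell^{-2j})$.
\end{proof}

We now define the instances. For an integer $J\geq1$ and $0\leq j\leq J$, put
\[
T=2^J,\qquad\tau=T^{-p/2},\qquad N=16T^4+T,\qquad\omega_j=\frac1{1+\min\{j,J-j\}},\qquad d_j=\frac{2^{j-J}}{\omega_j}.
\]
The variable is $x=(v,y)\in\rr^N\times\rr^{J+1}$, and
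\[
P=\Big\{v\geq0:\sum_{i=1}^Nv_i\leq4\tau T^2\Big\},\qquad X=P\times\prod_{j=0}^J[0,d_j],\qquad f(v,y)=-\sum_{j=0}^J\omega_jy_j.
\]
For an injection $\pi:\{1,\dots,T\}\to\{1,\dots,N\}$, let $u(v)=(v_{\pi(1)},\dots,v_{\pi(T)})/\tau$ and
\begin{equation}\label{inst}
Y_j(v)=\frac{d_jR_{J,j}(u(v))}{W2^j},\qquad c_j(v,y)=d_j^{\,p-1}\big(y_j-Y_j(v)\big)\qquad(0\leq j\leq J).
\end{equation}
By Lemma \ref{l-digits}(ii), $Y_j(v)\in[0,d_j]$. Therefore
\begin{equation}\label{graph}
S=\{(v,Y(v)):v\in P\},\qquad f(v,Y(v))=-R_J(u(v))/(WT).
\end{equation}
The point $x_0=(0,Y(0))$ is feasible and does not depend on $\pi$.

\begin{lemma}\label{l-valid}
There is a constant $A_1$ depending only on $\theta$ such that, for all $J$ and $\pi$, the mapping $Y$ is $A_1$-Lipschitz and Assumption \ref{a1} holds with
\[
\Delta=L_f=2,\qquad C_c=4,\qquad L_c=1+A_1,\qquad L_{\nabla c}=A_1,\qquad\gamma=1/4.
\]
\end{lemma}

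\begin{proof}
We have $\|\nabla f\|^2=\sum_j\omega_j^2\leq2\sum_{i\geq1}i^{-2}<4$, and $0\geq f\geq-\sum_j2^{j-J}>-2$ on $X$. Since $\omega_k/\omega_j\leq1+|k-j|$,
\begin{equation}\label{geom}
d_j\leq(1+k-j)2^{j-k}d_k\qquad(0\leq j\leq k\leq J).
\end{equation}
The numbers $(1+i)2^{-i}$, $i=0,1,\dots$, are at most $1$ and sum to $4$. As $d_J=1$, we get $d_j\leq1$ and $\sum_jd_j\leq4$. On $X$ we have $|c_j|\leq d_j^{\,p}\leq d_j$, so $\|c\|\leq4$.

Next, $d_j\leq(1+j)2^j/T$ implies
\[
\frac{d_j}{\tau\ell^j}\leq\frac{d_j^{\,p/2}}{\tau\ell^j}\leq a_j:=(1+j)\big(2^{p/2}/\ell\big)^j.
\]
By Lemma \ref{l-digits}(ii) and $W\geq1$, we have $\|\nabla Y_j\|\leq Aa_j$ and $\|\nabla^2c_j\|\leq Ad_j^{\,p}(\tau\ell^j)^{-2}\leq Aa_j^2$ everywhere. The Lipschitz and smoothness claims follow with $A_1=A\sum_{j\geq0}(a_j+a_j^2)$, which is finite because $\ell>2^{p/2}$.

It remains to prove \eqref{eb}. Let $x\in X$ and $r=\|c(x)\|>0$. The $y_j$-entry of $\nabla c(x)c(x)$ is $d_j^{\,p-1}c_j(x)$. It is nonpositive if $y_j=0$ and nonnegative if $y_j=d_j$. So adding a vector of $\cN_X(x)$ cannot lower its absolute value, and
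\begin{equation}\label{eb-sum}
\dist^2\big(0,\nabla c(x)c(x)+\cN_X(x)\big)\geq\sum_{j=0}^Jd_j^{\,2p-2}c_j(x)^2.
\end{equation}
Let $I=\{j:d_j^{\,p}\leq r/8\}$. If $I\neq\emptyset$, then \eqref{geom} with $k=\max I$, together with $p\geq1$, gives $\sum_{j\in I}|c_j(x)|\leq4d_k^{\,p}\leq r/2$. In all cases, then, $\sum_{j\notin I}c_j(x)^2\geq3r^2/4$. For $j\notin I$ we have $d_j^{\,p-1}\geq(r/8)^{\theta-1}$, because $(p-1)/p=\theta-1$. The right-hand side of \eqref{eb-sum} is therefore at least $\frac34\,8^{2-2\theta}r^{2\theta}\geq r^{2\theta}/16$.
\end{proof}

\begin{lemma}\label{l-slope}
Let $A_2=1/(2W(1+A_1))$. If $x=(v,y)\in X$ and $v_{\pi(T)}\leq1$, then $\Gamma_1(x)\geq A_2T^{p/2-1}$.
\end{lemma}

\begin{proof}
Let $z=(\bar v,Y(\bar v))\in S$ with $\|z-x\|<1$, and put $u=u(\bar v)$. Since $\tau\ell^J\geq1$, we have $u_T\leq2/\tau\leq2\ell^J$. By Lemma \ref{l-counter}(ii), $\partial_iR_J(u)\geq1$ for some $i$.

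If $\sum_k\bar v_k<4\tau T^2$, let $w=\mathbf e_{\pi(i)}$. Otherwise there is an index $i'$ such that $\bar v_{i'}>0$ and the $i'$th partial derivative of $R_J(u(\cdot))$ vanishes at $\bar v$. Indeed, either $\bar v$ has a positive coordinate outside the range of $\pi$, or some $u_k\geq4T\geq4\ell^J$ and Lemma \ref{l-counter}(i) applies. In this case let $w=\mathbf e_{\pi(i)}-\mathbf e_{i'}$.

In both cases, the curve $s\mapsto(\bar v+sw,Y(\bar v+sw))$ stays in $S$ for small $s\geq0$. Its initial velocity $\dot z$ satisfies $\|\dot z\|\leq2(1+A_1)$ and, by \eqref{graph}, $\langle\nabla f,\dot z\rangle\leq-1/(WT\tau)$. Every $\nu\in\cN_S(z)$ has $\langle\nu,\dot z\rangle\leq0$. Hence $\|\nabla f+\nu\|\geq A_2/(T\tau)=A_2T^{p/2-1}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Consider a method making at most $T-1$ evaluations. We may assume that it makes exactly $T-1$, and we regard its output as a $T$th point. Fix its random seed, and draw $\pi$ uniformly among all injections.

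Let $c^{[k]}$ be defined by \eqref{inst} with $u_i(v)$ replaced by $0$ for all $i>k$. It depends on $\pi$ only through $\pi(1),\dots,\pi(k)$. Consider the auxiliary run in which the $k$th evaluation is answered with $c^{[k]}$. (On any history where the method is undefined, let it choose $x_0$.) The $k$th point $x^k=(v^k,y^k)\in X$ of this run is determined by $\pi(1),\dots,\pi(k-1)$.

Since $v^k\in P$, at most $8T^2$ of its coordinates are $\geq\tau/2$. Given $\pi(1),\dots,\pi(k-1)$, each $\pi(i)$ with $i\geq k$ is uniform on more than $16T^4$ indices. So $\bbP(v^k_{\pi(i)}\geq\tau/2)\leq1/(2T^2)$. By a union bound over the pairs $k\leq i$, with probability at least $1/2$,
\[
u(v^k)\in U_{J,k}\qquad\mbox{for all }k=1,\dots,T.
\]
On this event, Lemma \ref{l-digits}(i) shows that $c^{[k]}=c$ in a neighborhood of $x^k$. By induction on $k$, the auxiliary run then coincides with the true run. Its output satisfies $v^T_{\pi(T)}<\tau/2\leq1$, so $\Gamma_1(\hat x)\geq A_2T^{p/2-1}$ by Lemma \ref{l-slope}. Averaging over the seed, we find one $\pi$ for which this bound holds with probability at least $1/2$. By Lemma \ref{l-valid}, that instance satisfies Assumption \ref{a1} with constants depending only on $\theta$.

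Let $\epsilon\leq\epsilon_\theta:=A_2/8$, and take the largest $J$ with $A_2T^{p/2-1}\geq4\epsilon$. Then $J\geq1$ and
\[
T-1\geq\frac T2>\frac14\Big(\frac{A_2}{4\epsilon}\Big)^{2/(2-p)}.
\]
Since $2/(2-p)=(4-2\theta)/(3-2\theta)$, the probability bound follows. It implies $\bbE[\Gamma_\epsilon(\hat x)]\geq\bbE[\Gamma_1(\hat x)]\geq2\epsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:needle}}]
Put $D=8\epsilon\leq1$. Choose $\mu\in(0,1]$ such that
\begin{equation}\label{mu}
(\mu D^2)^{2\theta-3}\leq\mu,\qquad Q\leq\tfrac14(2/\sqrt\mu)^{n-1}.
\end{equation}
In case (i), $\mu=D^{(2\theta-3)/(2-\theta)}$ has both properties. In case (ii), the first holds for every $\mu\in(0,1]$ and the second for all small $\mu$. Let $a=\mu/32$. For a unit vector $w$, define
\[
\phi(x)=\frac{\langle w,x\rangle-(1-a)\|x\|}a,\qquad c(x)=a\big(\|x\|^2-\phi(x)_+^2\big).
\]
We have $\phi(x)\leq\|x\|$, with equality exactly on the ray generated by $w$. So $0\leq c\leq aD^2$ on $X$, and $S$ is the segment from $0$ to $Dw$.

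We first check smoothness. The function $c$ is $C^1$ away from the origin and positively homogeneous of degree two, hence $C^1$ on $\rr^n$. Outside the open convex cone $\mathcal C=\{\phi>0\}$ we have $c(x)=a\|x\|^2$ and $\nabla c(x)=2ax$. For $x\in\mathcal C$, write $\tilde x=x/\|x\|$ and $s=\langle w,\tilde x\rangle\in(1-a,1]$. Then $a^2\|\nabla\phi(x)\|^2=a^2+2(1-a)(1-s)$, so
\begin{equation}\label{gradphi}
1\leq\|\nabla\phi(x)\|^2\leq1+2/a.
\end{equation}
Thus on $\mathcal C$ the matrix
\[
\nabla^2c(x)=2aI-2a\nabla\phi(x)\nabla\phi(x)^T+2(1-a)\phi(\tilde x)(I-\tilde x\tilde x^T)
\]
has all its eigenvalues in $[-4,2]$. Every segment meets $\mathcal C$ in an interval, so $\nabla c$ is $4$-Lipschitz on $\rr^n$. As $\nabla c(0)=0$, $c$ is $8$-Lipschitz on $\cB(0,2)$.

We next check \eqref{eb}. On $\mathcal C$, the identity $\langle x,\nabla\phi(x)\rangle=\phi(x)$ and \eqref{gradphi} give
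\[
\|\nabla c(x)\|^2=4a^2\big(\|x\|^2-2\phi(x)^2+\phi(x)^2\|\nabla\phi(x)\|^2\big)\geq4a\,c(x),
\]
and $\|\nabla c(x)\|^2=4a\,c(x)$ outside $\mathcal C$. Also $\langle\nabla c(x),x\rangle=2c(x)\geq0$, and $\cN_X(x)$ consists of nonnegative multiples of $x$. For $x\in X$ we therefore have
\[
\dist\big(0,\nabla c(x)c(x)+\cN_X(x)\big)=c(x)\|\nabla c(x)\|\geq\sqrt{\mu/8}\;c(x)^{3/2}\geq c(x)^\theta/3,
\]
where the last step uses $c(x)\leq\mu D^2$ and \eqref{mu}.

Finally, let $w=(\sqrt{1-\|u\|^2},u)$, with $u$ uniform in the ball $\cB(0,1/2)\subset\rr^{n-1}$. Comparing volumes,
\begin{equation}\label{small}
\bbP(\|w-v\|\leq\varrho)\leq(2\varrho)^{n-1}\qquad\forall v\in\rr^n,\ \varrho>0.
\end{equation}
Fix the seed of the method, and run it with the answers $(a\|x\|^2,2ax)$. The queries and the output $\hat x$ of this run do not depend on $w$. A query $x$ lies in $\mathcal C$ only if $x\neq0$ and $\|w-x/\|x\|\|<\sqrt{2a}=\sqrt\mu/4$. By \eqref{mu} and \eqref{small}, some query lies in $\mathcal C$ with probability at most $1/4$. By \eqref{small} again, $\|\hat x-Dw\|<\epsilon$ has probability at most $4^{1-n}\leq1/4$.

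So with probability at least $1/2$, this run is the true run and $\|\hat x-Dw\|\geq\epsilon$. At every $z\in S\setminus\{Dw\}$ the direction $w$ is feasible, whence $\dist(0,\nabla f+\cN_S(z))\geq\langle\mathbf e_1,w\rangle\geq1/2$. Thus $\Gamma_\epsilon(\hat x)\geq1/2$ on that event. Averaging over the seed gives one $w$ for which $\bbP(\Gamma_\epsilon(\hat x)\geq1/2)\geq1/2$. For this $w$, $\bbE[\Gamma_\epsilon(\hat x)]\geq1/4>\epsilon$.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}
Under the error bound condition \eqref{eb}, a surely small constraint violation and a small expected KKT residual are attainable at polynomial cost for every $\theta$ \cite{LMX}. We have shown that closeness to a feasible, approximately stationary point is attainable at dimension-free cost if and only if $\theta<3/2$. In that range the optimal number of constraint evaluations is $\Theta(\epsilon^{-(4-2\theta)/(3-2\theta)})$, and it can be achieved together with the sample complexity of the unconstrained problem.

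Several questions remain. For $3/2\leq\theta<2$, our bounds settle the exponential dependence on $n$, but not the power of $\epsilon$ in a fixed dimension. Theorem \ref{thm:lower} uses logarithmically many constraints, and the optimal exponent for a fixed $m$ may be smaller. We also do not know the optimal complexity for methods that, like those of \cite{LMX}, use only projections onto $X$ and Jacobian--vector products.

\end{document}
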